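\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Ord}{\mathcal{O}}
\begin{document}
\title{Matching Delay Bounds for Long Single-Queue Fork-Join Networks with Exponential Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a single-queue fork-join stage, the $k$ tasks of each job wait in a common queue for $k$ servers. Fidler, Walker, and Jiang bounded the delay of one such stage and left multi-stage networks open, since jobs can overtake each other. We analyze these networks for unit-mean exponential task service times that are independent of each other and of the arrivals. We derive a non-asymptotic bound on the tail of the end-to-end delay. For renewal arrivals at utilization $\lambda<1$, let $L=\ln(1/(1-\lambda))$ and $b=1/(k(1-\lambda))$. As the number of stages tends to infinity, the mean delay per stage is $\ln k+\sqrt{2L}+b$, up to an error $\Ord(\ln(2+b))$ that is uniform in $k$ and $\lambda$. A matching lower bound holds for every scheduler that neither knows service times in advance nor replicates tasks, even if it uses preemption and network-wide feedback. If jobs are resequenced after every stage, both bounds become $\ln k+L+b$, with error $\Ord(\ln(2+b+L))$. To leading order in $k$, resequencing thus at most doubles the delay per stage, and it does double it at $\lambda=1-1/k$.
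\end{abstract}

\section{Introduction}
Data processing engines such as Spark execute a job in stages. At each stage the job is split into $k$ tasks for $k$ servers (fork), and it moves on when the last task has finished (join). In a multi-queue stage, tasks are bound to servers on arrival. In a single-queue stage, which models the default scheduler of Spark, the next free server takes the first task of a common queue. A slow task then occupies one server but blocks no particular later task, and jobs may leave in a different order than they came.

Delay bounds for one multi-queue stage grow with $\ln k$~\cite{bms,rpc}. One single-queue stage is analyzed in~\cite{ntt}, and with more tasks than servers in~\cite{tiny}. Less is known about networks. A bound in $\Ord(h\ln(hk))$ for $h$ multi-queue stages is given in~\cite{fj}, and superlinear growth in $h$ can occur if the stages are dependent~\cite{blc}. Concatenation results of the network calculus can fail for nodes that reorder packets~\cite{rlb}, and they can be retained under stronger service guarantees~\cite{sgbm}. Long tandems of single exponential servers are well understood~\cite{burke,rost,gw,oconnell}.

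Two papers are closest to ours. Fidler, Walker, and Jiang~\cite{fwj} prove a bound in $\Ord(h\ln k)$ for $h$ independent multi-queue stages. For Poisson arrivals and unit-mean exponential tasks at utilization $\lambda$, it charges more than $(\ln k)/(1-\lambda)$ per stage. They also bound the delay of one single-queue stage with exponential tasks, attribute its advantage to load balancing and overtaking, and pose the multi-stage analysis as an open question. Sun, Koksal, and Shroff~\cite{sks} compare schedulers at a single stage. Their results imply that the mean delay of the single queue is within $1+\ln k$ of the best non-preemptive scheduler. This gap is as large as the mean of the longest task of a job.

We answer the question of~\cite{fwj} for independent exponential tasks, and we determine how far any scheduler can improve the multi-stage bound. Throughout, let
\begin{equation*}
L=\ln\frac{1}{1-\lambda},\qquad b=\frac{1}{k(1-\lambda)} .
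\end{equation*}
For renewal arrivals and $h\to\infty$, the mean delay per stage of the single-queue network is
\begin{equation}
\ln k+\sqrt{2L}+b+\Ord(\ln(2+b)),
\label{eq:main}
\end{equation}
with an absolute constant in the error term. No scheduler does better, up to an error of the same order, unless it knows service times in advance or replicates tasks. In particular, for $\lambda\le 1-1/k$ the single queue is optimal up to an additive constant per stage. If the order of jobs is restored after each stage, $\sqrt{2L}$ is replaced by $L$ and the error is $\Ord(\ln(2+b+L))$. This quantifies the gain due to overtaking.

The three terms have the following heuristic explanation. The term $\ln k$ is the longest task of a job, and $b$ is the queueing delay of a pooled server. The square root is due to gaps in the output of a stage. To open a gap of length $x$, about $x$ successive jobs must be late by $x,x-1,\dots,1$, which has probability about $e^{-x^2/2}$. The next stage may idle only a fraction $e^{-L}$ of the time, so it needs a reserve of $\sqrt{2L}$ jobs. With resequencing, one late job opens the gap, and the reserve is $L$.

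The paper is organized as follows. Sec.~\ref{sec:model} defines the model. Sec.~\ref{sec:upper} derives a tail bound for single-queue networks, and Sec.~\ref{sec:lower} a lower bound for general schedulers. Sec.~\ref{sec:comparison} combines the two, and Sec.~\ref{sec:conclusions} concludes. The longer proofs are in the appendix.

\section{Multi-Stage Fork-Join Networks}
\label{sec:model}
\subsection{Notation and Queueing Model}
There are $h$ stages, denoted by superscripts $j\in[1,h]$, with $k$ servers each. The network starts empty. Job $n\ge1$ arrives at time $A(n)\ge0$, where $A(n)$ is non-decreasing and tends to infinity, and $A(m,n)=A(n)-A(m)$. A job has $k$ tasks at each stage. All task service times, over all jobs and stages, are independent and identically distributed (iid) exponential with mean one. They are independent of the arrivals. Hence, an arrival rate $\lambda$ is also the utilization.

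We treat two cases side by side. With \emph{overtaking}, a stage releases a job as soon as its tasks at that stage have finished. With \emph{resequencing}, it releases job $n$ as soon as the tasks of all jobs $1,\dots,n$ have finished there. A released job enters the next stage at once. The end-to-end sojourn time of job $n$ is $T(n)$. We write $N^j(t)$ for the number of jobs released by stage $j$ up to time $t$, and $N^0(t)$ for the number of external arrivals. Further, $[x]^+=\max\{x,0\}$, and $C$ denotes absolute constants that may change from line to line.

\begin{definition}[Scheduler]
\label{def:scheduler}
A scheduler assigns unfinished tasks of the jobs present at a stage to the servers of that stage, with at most one task per server and one server per task. It may idle servers, preempt and resume tasks, and randomize. It may use the past of all stages and all external arrival times, including future ones. It has no other information about service times.
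\end{definition}

The \emph{single-queue} scheduler of~\cite[Sec.~V-B]{fwj} starts the tasks at each stage job by job in order of arrival at that stage. It does not preempt, and it leaves no server idle while a task waits.

Let $\mathcal{F}_t$ be the history up to time $t$, including all external arrival times and the random choices of the scheduler. We use two standard consequences of memorylessness. First, given the history at a stopping time, the residual service times of all unfinished tasks are iid exponential. Second, we can equip the servers with independent unit-rate Poisson \emph{clocks} on the real line, independent of the arrivals. A ring completes the task in service, if there is one, and rings after $t$ are independent of $\mathcal{F}_t$. We let $\Pi^j(s,t)$ count the rings at stage $j$ in $(s,t]$. This is a Poisson process of rate $k$ whose points belong to iid uniform servers. In the single-queue network, a stage is determined by its own arrivals and clocks.

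\subsection{Tandems of Poisson Servers}
We use two classical results. Let $\Pi^0$ be a further independent Poisson process of rate $kp$, where $p<1$. Then
\begin{equation}
\sup_{t^0\le\dots\le t^h=\tau}\Bigl\{\Pi^0(t^0,\tau)-\sum_{j=1}^h\Pi^j(t^{j-1},t^j)\Bigr\}
\label{eq:burke}
\end{equation}
is the population of $h$ stationary M$\mid$M$\mid$1 queues in tandem. By Burke's theorem, it is a sum of $h$ iid geometric variables $G$ with $\Prob[G\ge m]=p^m$, see~\cite{burke} and~\cite[Secs.~4 and~7]{oconnell}. Next, let
\begin{equation*}
\Gamma_h(t)=\min_{0=t^0\le\dots\le t^h=t}\ \sum_{j=1}^h\Pi^j(t^{j-1},t^j).
\end{equation*}
For $a>1$, Rost's theorem~\cite{rost}, see also~\cite{gw} and~\cite[Sec.~7]{oconnell}, gives
\begin{equation}
\lim_{h\to\infty}\frac1h\,\E[\Gamma_h(ah/k)]=(\sqrt a-1)^2 .
\label{eq:rost}
\end{equation}
Here, convergence of the mean follows from convergence in probability because $\Gamma_h(t)\le\Pi^1(0,t)$.

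We also need two standard tail bounds. If $\E[e^{\theta X}]\le(1-\theta)^{-h}$ for all $\theta\in(0,1)$, then~\cite[Sec.~2.4]{blm}
\begin{equation}
\Prob\bigl[X>h+\sqrt{2hz}+z\bigr]\le e^{-z}.
\label{eq:gamma}
\end{equation}
Doob's inequality and $|k(e^{\pm1/k}-1)\mp1|\le1/k$ give
\begin{equation}
\Prob\Bigl[\sup_{0\le v\le 2k}\bigl|\Pi^j(t,t+v)/k-v\bigr|>z\Bigr]\le 2e^{2-z},
\label{eq:doob}
\end{equation}
and the same holds in reversed time.

\section{Single-Queue Networks}
\label{sec:upper}
The concatenation in~\cite[Lem.~5]{fwj} requires that jobs keep their order. We instead count jobs without regard to their identity, using a min-plus dynamic server in the sense of~\cite{chang}. A separate lemma then accounts for the position of one tagged job.

\subsection{Service of a Single Stage}
Call a server \emph{silent of depth $d$ at time $t$} if it does not ring in $(t,t+\ln k]$ and owns none of the last $kd$ rings of its stage up to $t$. With overtaking, let $B^j(t)$ be the largest $x$ for which stage $j$ has $x$ distinct servers such that the $y$th is silent of depth $[y-2]^+$ at $t$, for $y\in[1,x]$. With resequencing, let $B^j(t)$ be the largest $x$ such that some server is silent of depth $[x-2]^+$ at $t$. In both cases, $B^j(t)=0$ if there is no silent server. Note that $B^j$ depends only on the clocks of stage $j$.

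\begin{lemma}[Single-queue stage]
\label{lem:server}
i) Almost surely, for all $t$ and $t'\in[t,t+1]$ there is a time $s\le t$ at which no task waits at stage $j$ and
\begin{equation*}
N^j(t+1+\ln k)\ge N^{j-1}(s)+\frac{\Pi^j(s,t)}{k}-1-B^j(t').
\end{equation*}

ii) With overtaking, $\E[e^{\theta B^j(t)}]\le e^{\theta^2/2+5\theta}$ for $\theta>0$. With resequencing, $\E[e^{\theta B^j(t)}]\le e^{2\theta}/(1-\theta)$ for $\theta\in(0,1)$.
\end{lemma}
\begin{proof}
If no task waits at $t$, let $s=t$. Otherwise, let $s$ be just before the arrival since which the queue has been non-empty. This arrival is almost surely not a ring time of stage $j$, so we can choose $s$ such that every ring in $(s,t]$ starts a task. Thus, at least $kN^{j-1}(s)+\Pi^j(s,t)$ tasks start by time $t$. As tasks start job by job, at least $N^{j-1}(s)+\Pi^j(s,t)/k-1$ jobs have started all their tasks by then.

Suppose that $x\ge1$ of the jobs that have started all their tasks by $t$ are not released by $t+1+\ln k$. Number them $y=1,\dots,x$ from the latest to the earliest. With overtaking, each has a task that is still in service at $t+1+\ln k$, and these tasks occupy distinct servers. The $k(y-1)$ tasks of jobs $1,\dots,y-1$ start no earlier than the task of job $y$. At most $k$ of them are in service at $t$, so at least $k(y-2)$ have finished by $t$. The server of job $y$ is therefore silent of depth $[y-2]^+$ at $t'$. With resequencing, the earliest of the $x$ jobs is unfinished, and the same argument applies to $y=x$. In both cases $x\le B^j(t')$, which proves i).

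For ii), let $x\ge2$ be an integer. With overtaking, there are at most $k^x$ choices of servers. The chosen ones do not ring in $(t,t+\ln k]$ with probability $k^{-x}$. An earlier ring avoids $c$ given servers with probability $1-c/k\le e^{-c/k}$, and the numbers $c$ add up to $k\sum_{y=1}^x[y-2]^+$ over all rings. Hence,
\begin{equation*}
\Prob[B^j(t)\ge x]\le e^{-(x-1)(x-2)/2}\le e^{-(x-2)^2/2}.
\end{equation*}
Integration gives
\begin{equation*}
\E\bigl[e^{\theta B^j(t)}\bigr]\le e^{2\theta}\bigl(1+\theta\sqrt{2\pi}\,e^{\theta^2/2}\bigr)\le e^{\theta^2/2+5\theta}.
\end{equation*}
With resequencing, the same count for one server gives $\Prob[B^j(t)\ge x]\le e^{-(x-2)}$, and the claim follows.
\end{proof}

\subsection{Overtaking of a Tagged Job}
Fix a job $n$. Let $V^j$ be the time at which its last task starts at stage $j$, let $D^j$ be its release time, and set $D^0=A(n)$. Define $O^j=[D^j-V^j-\ln k]^+$. Let $R^j$ be the number of jobs that enter stage $j$ after job $n$ and are released before it.

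\begin{lemma}[Tagged job]
\label{lem:tagged}
Given the arrivals and the clocks of stages $1,\dots,j-1$, it holds for $z\ge0$ that $\Prob[O^j>z]\le e^{-z}$ and $\Prob[R^j>3+z]\le e^{-z}$.
\end{lemma}
\begin{proof}
Job $n$ is released at the latest when the at most $k$ tasks in service at $V^j$ have finished. The union bound gives the first claim.

With resequencing, $R^j=0$. With overtaking, consider the $i$th job behind job $n$, and let $S$ be the time at which its first task starts. It overtakes only if some task of job $n$ outlasts all of its tasks. At least $k(i-2)$ tasks of the jobs in between finish in $(V^j,S]$. A given task that is in service at $V^j$ therefore survives until $S$ with probability at most $e^{2-i}$. Its residual service time at $S$ must then exceed the $k$ service times of the other job, which has probability $1/(k+1)$. Summing over the tasks of job $n$, the $i$th job overtakes with probability at most $e^{2-i}$. Hence, $\Prob[R^j\ge r]\le\sum_{i\ge r}e^{2-i}\le e^{3-r}$ for integers $r\ge1$.
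\end{proof}

\subsection{Statistical Performance Bounds}
The arrivals enter the bound only through
\begin{equation*}
W_\nu(n)=\max_{m\in[1,n]}\bigl\{(n-m)/\nu-A(m,n)\bigr\},
\end{equation*}
the waiting time at one server with constant service time $1/\nu$.

\begin{theorem}[Single-queue network]
\label{th:upper}
Consider the single-queue network. Let $\nu\in(0,1)$, $\eta\in(0,1-\nu)$, and $\Lambda=\ln(2/\eta)$. Let $\varphi=\sqrt{2\Lambda}$ with overtaking and $\varphi=\Lambda+\ln(1+\Lambda)$ with resequencing. For $z\ge0$, let $g=h+\sqrt{2hz}+z$. For every arrival sequence and all $h,k,n\ge1$, with probability at least $1-4e^{-z}$,
\begin{multline*}
T(n)\le W_\nu(n)+h\ln k+\frac{h\varphi}{\nu}\\
+\frac{g}{\nu}\Bigl(14+\frac{1}{k(1-\nu-\eta)}\Bigr).
\end{multline*}
\end{theorem}
The proof is in the appendix. For $(\sigma_A,\rho_A)$-constrained arrivals with $\rho_A(-\theta)>1/\nu$, the tail of $W_\nu(n)$ is bounded by~\cite[Th.~1]{fwj}. Thus, the growth in $\Ord(h\ln k)$ extends to single-queue networks with exponential tasks, and the factor of $h\ln k$ is now one at every utilization.

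\section{General Schedulers}
\label{sec:lower}
A scheduler might try to prevent gaps in its output by keeping nearly finished jobs in stock. We show that this does not help. In the next two lemmas we fix a scheduler, a stage, and an arbitrary time origin $0$, and we condition on the history $\mathcal{F}_0$. The stage need not be empty at that time. We omit the superscript $j$.

\subsection{Jobs Close to Completion}
Let $r_i(t)$ be the number of unfinished tasks of job $i$ at the stage, where $r_i(t)=k$ before the job arrives. For integers $K\in[1,k]$ define
\begin{equation*}
U_K(t)=\sum_i\bigl[1-r_i(t)/K\bigr]^+ .
\end{equation*}
Then $U_1$ counts finished jobs, $kU_k$ counts finished tasks, and $U_1\le\dots\le U_k$. These sums encode the majorization order on remaining tasks that is used in sample-path comparisons of schedulers, e.g., in~\cite{sks}. We bound their exponential moments. Let
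\begin{equation*}
y(t)=U_k(0)+t-\ln k .
\end{equation*}

\begin{lemma}[Jobs close to completion]
\label{lem:potential}
For $K\in[1,k]$ and $t\in[\ln k,2k]$, it holds that $\E[e^{U_K(t)-y(t)}]\le31K$.
\end{lemma}
\begin{proof}
Let $m_K(t)=\E[e^{U_K(t)-U_k(0)}]$, so that $m_K(0)\le1$. Since $kU_k$ grows by at most one per ring, $m_k(t)\le\exp(kt(e^{1/k}-1))\le e^{t+2}$ for $t\le2k$. For $K<k$, the process $U_K$ has jumps of size $1/K$ at a rate of at most
\begin{equation*}
\sum_{i:\,r_i\le K}r_i=K(K+1)(U_{K+1}-U_K).
\end{equation*}
We have $K(K+1)(e^{1/K}-1)\le(K+1)^2/K\le K+3$ and $e^ud\le e^{u+d}-e^u$. Therefore, for almost all $t$,
\begin{equation*}
m_K'\le(K+3)(m_{K+1}-m_K).
\end{equation*}
The functions $\bar m_K(t)=1+(K+3)e^{t+2}/k$ satisfy this relation with equality, and $m_k\le\bar m_k$ on $[0,2k]$. By downward induction on $K$ and Gronwall's inequality, $m_K\le\bar m_K$ on $[0,2k]$. For $t\ge\ln k$, multiplication by $ke^{-t}$ yields the bound $1+e^2(K+3)\le31K$.
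\end{proof}

\subsection{Gaps in the Output}
Fix $\ell\in[1,k]$ and let $w=\ln k+\ell\le2k$. Define $\psi\in[0,\ell]$ by
\begin{equation}
\begin{aligned}
\psi&=\sqrt{2\ln\ell}&&\text{with overtaking,}\\
\psi e^{\psi}&=\ell&&\text{with resequencing.}
\end{aligned}
\label{eq:psi}
\end{equation}

\begin{lemma}[Output gap]
\label{lem:gap}
For $z\ge1$, with probability at least $1-127e^{-z}$ there is a time $t\in[\ln k,w]$ at which $N(t)\le y(t)-\psi+37z$.
\end{lemma}
The proof is in the appendix. The next stage cannot work on jobs that it has not received, so a gap limits its progress. Let $U^j(t)$ denote $U_k(t)$ at stage $j$.

\begin{lemma}[Consecutive stages]
\label{lem:handover}
For $j<h$ and $s\ge0$, let
\begin{equation*}
\xi^j(s)=\bigl[U^{j+1}(s+w)-U^j(s)-\ell+\psi\bigr]^+ .
\end{equation*}
Then $\E[e^{\xi^j(s)/76}\mid\mathcal{F}_s]\le C$.
\end{lemma}
\begin{proof}
Take $s$ as the time origin. At the time $t$ of Lem.~\ref{lem:gap},
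\begin{equation*}
U^{j+1}(t)\le N^j(t)\le U^j(0)+t-\ln k-\psi+37z .
\end{equation*}
Apply~\eqref{eq:doob} backwards from $w$. Except with probability $2e^{2-z}$, we have $\Pi^{j+1}(t,w)/k\le w-t+z$ for all $t\in[0,w]$ simultaneously. Adding the two inequalities gives $\Prob[\xi^j(s)>38z\mid\mathcal{F}_s]\le142e^{-z}$ for $z\ge1$, which implies the claim.
\end{proof}

\subsection{Lower Bound on the Mean Sojourn Time}
A scheduler can favor particular jobs, so we bound the average
\begin{equation*}
\bar T=\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\E[T(i)].
\end{equation*}

\begin{theorem}[General scheduler]
\label{th:lower}
Let $A(n)/n\to1/\lambda$ almost surely, where $\lambda\in[1/2,1)$. Let $\ell=\min\{k,1/(1-\lambda)\}$ and let $\psi$ be given by~\eqref{eq:psi}. For every scheduler as in Def.~\ref{def:scheduler}, all $h,k\ge1$, and all $t^*\ge0$,
\begin{multline*}
\bar T\ge(h-1)(\ln k+\psi)+t^*-\frac{\E[\Gamma_h(t^*)]}{k\lambda}\\
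-Ch\ln\Bigl(2+\frac{t^*}{kh}\Bigr).
\end{multline*}
\end{theorem}
The proof is in the appendix. The choice $t^*=0$ gives $\bar T\ge(h-1)(\ln k+\psi)-Ch$ for every finite $h$. A positive $t^*$ adds the queueing delay of the pooled servers.

\section{Delay per Stage}
\label{sec:comparison}
Fix $k$ and the arrival process, and define
\begin{equation*}
\underline\gamma=\liminf_{h\to\infty}\frac{\inf\bar T}{h},\qquad
\overline\gamma=\limsup_{h\to\infty}\frac{\sup_n\E[T(n)]}{h}.
\end{equation*}
The infimum in $\underline\gamma$ is over all schedulers, whereas $\overline\gamma$ refers to the single-queue scheduler. Clearly, $\underline\gamma\le\overline\gamma$.

\begin{theorem}[Delay per stage]
\label{th:main}
Let $A(n)/n\to1/\lambda$ almost surely, where $\lambda\in(0,1)$, and let $\sup_n\E[W_\nu(n)]<\infty$ for all $\nu\in(\lambda,1)$. There is an absolute constant $C$ such that, for all $k\ge1$, both $\gamma=\underline\gamma$ and $\gamma=\overline\gamma$ satisfy
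\begin{equation*}
\bigl|\gamma-(\ln k+\sqrt{2L}+b)\bigr|\le C\ln(2+b)
\end{equation*}
with overtaking, and
\begin{equation*}
\bigl|\gamma-(\ln k+L+b)\bigr|\le C\ln(2+b+L)
\end{equation*}
with resequencing.
\end{theorem}
The assumptions hold for all renewal arrivals of rate $\lambda$. In that case, $W_\nu(n)$ is the maximum of a random walk whose increments have negative mean and are bounded from above.
\begin{proof}
Integrating the tail in Th.~\ref{th:upper} replaces $g$ by at most $h+C\sqrt h$. For $\nu\in(\lambda,1)$ and $\eta\in(0,1-\nu)$, it follows that
\begin{equation}
\overline\gamma\le\ln k+\frac1\nu\Bigl(\varphi+14+\frac{1}{k(1-\nu-\eta)}\Bigr).
\label{eq:gammaupper}
\end{equation}
If $\lambda<1/2$, take $\nu=1/2$ and $\eta=1/4$ to get $\overline\gamma\le\ln k+C$. A job spends at least the length of its longest task at each stage, so $\underline\gamma\ge\ln k$. As $L$ and $b$ are bounded, this case is complete.

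Now let $\lambda\ge1/2$. In~\eqref{eq:gammaupper}, take $\eta=(1-\lambda)/(2+b)$ and let $\nu\downarrow\lambda$. Then $\Lambda=L+\ln(4+2b)$ and
\begin{equation*}
\frac{1}{\lambda k(1-\lambda-\eta)}\le\frac{b+1}{\lambda}\le b+4 .
\end{equation*}
Further, $\varphi/\lambda\le\varphi+2(1-\lambda)\varphi$ and $(1-\lambda)L\le1$. Both upper bounds follow by insertion of $\varphi$.

For the lower bounds, take $t^*=hkb^2$ in Th.~\ref{th:lower}. By~\eqref{eq:rost} with $a=(1-\lambda)^{-2}$,
\begin{equation*}
\frac1h\Bigl(t^*-\frac{\E[\Gamma_h(t^*)]}{k\lambda}\Bigr)\to\frac{1-\lambda}{k(1-\lambda)^2}=b .
\end{equation*}
Hence, $\underline\gamma\ge\ln k+\psi+b-C\ln(2+b)$. Finally, $\ln\ell=L-[\ln b]^+$. With overtaking this gives $\psi\ge\sqrt{2L}-\sqrt{2[\ln b]^+}$. With resequencing, $\psi=\ln\ell-\ln\psi\ge L-[\ln b]^+-\ln(1+L)$.
\end{proof}

\begin{corollary}[Cost of resequencing]
Under the assumptions of Th.~\ref{th:main}, let $k\to\infty$. In both cases, $\overline\gamma/\underline\gamma\to1$ uniformly in $\lambda$. The ratio of $\underline\gamma$ with resequencing to $\underline\gamma$ with overtaking is at most $2+o(1)$ uniformly in $\lambda$, and it tends to $2$ for $\lambda=1-1/k$.
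\end{corollary}
\begin{proof}
Since $L=\ln k+\ln b\le\ln k+b$, both error terms in Th.~\ref{th:main} are $o(\ln k+b)$, and $\ln k+L+b\le2(\ln k+b)$. For $\lambda=1-1/k$, we have $b=1$ and $L=\ln k$.
\end{proof}

\paragraph*{M$\mid$M tasks}
Consider Poisson arrivals with $\lambda=1-1/k$ and $k\ge2$. The multi-queue bound~\cite[Th.~2]{fwj} requires $\theta<1-\lambda$ and charges more than $k\ln k$ per stage. A single queue with resequencing achieves $2\ln k+\Ord(\ln(2+\ln k))$. With overtaking, it achieves $\ln k+\sqrt{2\ln k}+\Ord(1)$, and no scheduler improves this by more than a constant. Thus, restoring the order of jobs so that the concatenation of~\cite{fwj} applies loses a factor that tends to two.

\paragraph*{D$\mid$M tasks}
The square root does not appear at a single stage. For periodic arrivals with $\lambda=1-1/k$, the waiting time bound of~\cite[Th.~4]{fwj} with $\theta=1/2$ gives $\E[T(n)]\le\ln k+\Ord(1)$ for $h=1$. By Th.~\ref{th:lower}, each further stage adds $\ln k+\sqrt{2\ln k}-\Ord(1)$ on average. Multiplying the single-stage bound by $h$ therefore gives a false statement for large $k$ and $h\ge2$, whatever the scheduler.

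\section{Conclusions}
\label{sec:conclusions}
We derived a non-asymptotic tail bound for multi-stage single-queue fork-join networks with independent exponential tasks. For long networks, the resulting mean delay per stage~\eqref{eq:main} matches a lower bound for all schedulers that neither know service times nor replicate tasks, up to $\Ord(\ln(2+b))$. Overtaking reduces the term $L$ to $\sqrt{2L}$. The constants are not optimized, and the coefficient of the square root is resolved only when $\ln(2+b)=o(\sqrt L)$, for instance if $\lambda\to1$ with $k(1-\lambda)$ bounded away from zero. Non-exponential tasks and schedulers that know service times remain open.

\section*{Appendix: Proofs}
\begin{proof}[Proof of Th.~\ref{th:upper}]
The arrivals are fixed. Let $H^0=0$ and $H^j=H^{j-1}+1+\ln k+O^j$. A tilde denotes that the clocks of stage $j$ are shifted by $H^{j-1}$, that is,
\begin{align*}
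\tilde\Pi^j(s,t)&=\Pi^j(s+H^{j-1},t+H^{j-1}),\\
\tilde B^j(t)&=B^j(t+H^{j-1}).
\end{align*}
The shift depends only on the clocks of earlier stages. By stationarity, the shifted clocks are again independent Poisson processes.

\paragraph*{Sample path}
Let $\tau$ be deterministic and suppose that $D^h>\tau+H^h$. We construct $t^0\le\dots\le t^h=\tau$ backwards such that $D^j>t^j+H^j$ for all $j$. Given $t^j$, we have
\begin{equation*}
V^j\ge D^j-\ln k-O^j>t^j+H^{j-1}.
\end{equation*}
Let $i^j=\lfloor\tau-t^j\rfloor$. Apply Lem.~\ref{lem:server} with $t=t^j+H^{j-1}$ and $t'=\tau-i^j+H^{j-1}$, and write the resulting $s$ as $t^{j-1}+H^{j-1}$. No task waits at $s$, and the last task of job $n$ has not started. So job $n$ has not yet arrived, i.e., $D^{j-1}>t^{j-1}+H^{j-1}$. As $N^j$ is non-decreasing, the lemma also gives
\begin{multline*}
N^j(t^j+H^j)\ge N^{j-1}(t^{j-1}+H^{j-1})\\
+\tilde\Pi^j(t^{j-1},t^j)/k-1-\tilde B^j(\tau-i^j).
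\end{multline*}
A job with an index above $n$ that leaves the network before job $n$ overtakes it at some stage. Hence, $N^h(\tau+H^h)\le n-1+R$, where $R=\sum_jR^j$. Define
\begin{align*}
X&=\sup\Bigl\{(\nu+\eta)(\tau-t^0)-\frac1k\sum_{j}\tilde\Pi^j(t^{j-1},t^j)\Bigr\},\\
Y&=\sup\Bigl\{\sum_{j}\tilde B^j(\tau-i^j)-\eta i^1\Bigr\},
\end{align*}
with suprema over all $t^0\le\dots\le t^h=\tau$ and over all integers $i^1\ge\dots\ge i^h\ge0$, respectively. Summing over the stages and using $i^1\le\tau-t^0$, we obtain
\begin{equation*}
n-1+R\ge N^0(t^0)+\nu(\tau-t^0)-h-X-Y .
\end{equation*}
Since $A(n)>t^0$, the index $m=N^0(t^0)+1$ satisfies $m\le n$ and $A(m)>t^0$. Therefore, $n-m<\nu(W_\nu(n)+A(n)-t^0)$, and
\begin{equation}
\nu\bigl(\tau-A(n)-W_\nu(n)\bigr)<h+R+X+Y .
\label{eq:samplepath}
\end{equation}

\paragraph*{Tail estimates}
We show that each of the following four inequalities fails with probability at most $e^{-z}$:
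\begin{equation}
\begin{aligned}
\textstyle\sum_jO^j&\le g,& X&\le\frac{g}{k(1-\nu-\eta)},\\
R&\le3h+g,& Y&\le h(\varphi+7)+3z .
\end{aligned}
\label{eq:four}
\end{equation}
For $\sum_jO^j$ and $R$, this follows from Lem.~\ref{lem:tagged}, successive conditioning, and~\eqref{eq:gamma}.

For $X$, let $Q$ be the variable~\eqref{eq:burke} for the shifted clocks and $p=\nu+\eta$. Averaging over $\Pi^0$ gives $kX\le\E[Q\mid\tilde\Pi]$. Each geometric summand $G$ satisfies $\Prob[(1-p)G>x]\le e^{-x}$. By Jensen's inequality, $\E[e^{\theta k(1-p)X}]\le(1-\theta)^{-h}$, and~\eqref{eq:gamma} applies.

For $Y$, we estimate the supremum by a sum, as in~\cite{fidler06} and the proof of~\cite[Th.~2]{fwj}. Summing over the $h$ non-negative integers $i^1-i^2,\dots,i^{h-1}-i^h,i^h$ gives
\begin{equation*}
\E[e^{\theta Y}]\le\biggl(\frac{\E[e^{\theta B^1(0)}]}{1-e^{-\theta\eta}}\biggr)^{h},\qquad
\frac{1}{1-e^{-\theta\eta}}\le1+\frac{1}{\theta\eta}.
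\end{equation*}
With overtaking, take $\theta=\varphi>1$. Then $1+1/(\theta\eta)\le e^\Lambda=e^{\theta^2/2}$, and Lem.~\ref{lem:server} gives $\E[e^{\theta Y}]\le e^{\theta h(\varphi+5)}$. With resequencing, take $\theta=\Lambda/(1+\Lambda)$, so that $1<1/\theta<5/2$. Then $1+1/(\theta\eta)\le e^\Lambda/\theta$, and
\begin{equation*}
\frac{\ln\E[e^{\theta Y}]}{\theta h}\le2+\Bigl(1+\frac1\Lambda\Bigr)\varphi+\frac1\theta\ln\frac1\theta\le\varphi+7,
\end{equation*}
where we used $\varphi\le2\Lambda$. In both cases, Chernoff's bound gives the claim for $Y$.

Finally, choose
\begin{equation*}
\tau=A(n)+W_\nu(n)+\frac1\nu\Bigl(h\varphi+12g+\frac{g}{k(1-\nu-\eta)}\Bigr).
\end{equation*}
Since $11h+3z+g\le12g$, the inequalities~\eqref{eq:four} contradict~\eqref{eq:samplepath}. Whenever they hold, we thus have $D^h\le\tau+H^h\le\tau+h\ln k+2g$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:gap}]
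Let $a(t)=y(t)-N(t)$ and $x=\psi-36z$. As $N\le U_1$, Lem.~\ref{lem:potential} gives $\Prob[a(t)<-z]\le31e^{-z}$ for $t\in[\ln k,w]$. If $x<0$, then $\psi-37z<-z$ and we can take $t=\ln k$. So assume $x\ge0$, which implies $\psi\ge36$.

Let $t^\dagger$ be the first time $t\ge\ln k$ with $a(t)\ge x$. It suffices to show $\Prob[t^\dagger>w]\le127e^{-z}$. Let $t_m=\ln k+m\psi$ for $m\in[0,M]$, where $M=\lfloor\ell/\psi\rfloor\ge\ell/(2\psi)$. For each $t=t_m$ with $m<M$, we will define an event $\mathcal{G}\in\mathcal{F}_t$ of probability at least $1-126e^{-z}$ on which $a(t)\ge-z$. On $\mathcal{G}\cap\{t^\dagger>t\}$, the number $s=x-a(t)$ then lies in $(0,\psi-35z]$. We will show that, on this event,
\begin{equation}
\Prob[\text{no release in }(t,t+s]\mid\mathcal{F}_t]\ge\frac{2\psi e^z}{\ell}.
\label{eq:trial}
\end{equation}
If there is no release, then $a(t+s)=x$, and $t^\dagger\in(t_m,t_{m+1}]$. These events are disjoint for different $m$, so
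\begin{equation*}
1\ge M\,\frac{2\psi e^z}{\ell}\bigl(\Prob[t^\dagger>w]-126e^{-z}\bigr),
\end{equation*}
which proves the lemma. It remains to establish~\eqref{eq:trial}.

\paragraph*{Resequencing}
Let $\mathcal{G}=\{a(t)\ge-z\}$. Job $N(t)+1$ has an unfinished task. Its residual service time exceeds $s$ with probability $e^{-s}\ge e^{35z}\psi/\ell$, and in that case no job is released.

\paragraph*{Overtaking}
Here $N=U_1$. All quantities are evaluated at time $t$. For $v\ge0$, let $K(v)=\min\{k,\lceil e^v\rceil\}\le2e^v$ and
\begin{align*}
Z_v&=\bigl[U_{K(v)}-y-v\bigr]^+,\\
\bar Z&=\frac{1}{\psi+1}\int_0^\infty Z_v\min\{1,e^{\psi-v}\}\,\mathrm{d}v .
\end{align*}
Lem.~\ref{lem:potential} gives $\E[e^{Z_v}]\le63$, and Jensen's inequality gives $\E[e^{\bar Z}]\le63$. Let $\mathcal{G}=\{Z_0\le z,\ \bar Z\le z\}$, and note that $Z_0=[-a]^+$. Since $36\le\psi\le\sqrt{2\ln k}$, we have $\ln k\ge648$ and $s\le\psi\le(\ln k)/18$.

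First, consider the jobs with $1\le r_i\le k/2$. None of them finishes in $(t,t+s]$ if each has a task with residual service time above $s$. This has conditional probability
\begin{equation*}
\prod_i\bigl(1-(1-e^{-s})^{r_i}\bigr)\ge e^{-J},\quad J=\sum_i\ln\Bigl(1+\frac{e^s}{r_i}\Bigr).
\end{equation*}
For $f(u)=\ln(1+1/u)$, we have $f(u)=\int_u^\infty(q-u)f''(q)\,\mathrm{d}q$. The substitution $u=re^{-s}$ and $q=e^{v-s}$ yields, for $r\ge1$,
\begin{equation*}
\ln\Bigl(1+\frac{e^s}{r}\Bigr)=\int_0^\infty\bigl[1-re^{-v}\bigr]^+\kappa(e^{v-s})\,\mathrm{d}v,
\end{equation*}
where $\kappa(q)=(1+2q)/(1+q)^2\le\min\{1,2/q\}$. For $v\le\ln k$, the bracket is at most $[1-r/K(v)]^+$. For $v>\ln k$ and $r\le k/2$, it is at most $2[1-r/K(v)]^+$. Summing over the jobs,
\begin{equation*}
J\le\int_0^s(U_{K(v)}-N)\,\mathrm{d}v+4\int_s^\infty(U_{K(v)}-N)e^{s-v}\,\mathrm{d}v .
\end{equation*}
We insert $U_{K(v)}-N\le a+v+Z_v$ and $a+s=x$ to obtain
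\begin{equation*}
J\le\frac{x^2-a^2}{2}+4(x+1)+4(\psi+1)\bar Z\le\frac{x^2}{2}+16\psi z .
\end{equation*}
As $x^2/2\le x\psi/2=\ln\ell-18\psi z$, it follows that $e^{-J}\ge e^{2\psi z}/\ell$.

Second, consider the jobs with $r_i>k/2$, including those that have not arrived. To finish in $(t,t+s]$, such a job must first drop to $\lfloor k/2\rfloor$ unfinished tasks. The expected number of these drops in $(t,t+s]$ is at most $ks$. After a drop, all $\lfloor k/2\rfloor$ residual service times must be at most $s$. Hence, the probability that any such job finishes is at most
\begin{equation*}
ks\,(1-e^{-s})^{\lfloor k/2\rfloor}\le k^2e^{-\sqrt k}\le1/\ell .
\end{equation*}
The probability in~\eqref{eq:trial} is therefore at least $(e^{2\psi z}-1)/\ell\ge2\psi e^z/\ell$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:lower}]
We condition on the arrivals and remove the conditioning at the end by Fatou's lemma. Fix $s\ge0$. Let $s^j=s+(j-1)w$ and $\hat\Pi^j(t,t')=\Pi^j(s^j+t,s^j+t')$. For any path $0=t^0\le\dots\le t^h=t^*$,
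\begin{align*}
U^j(s^j+t^j)&\le U^j(s^j+t^{j-1})+\hat\Pi^j(t^{j-1},t^j)/k,\\
U^{j+1}(s^{j+1}+t^j)&\le U^j(s^j+t^j)+\ell-\psi+\xi^j(s^j+t^j).
\end{align*}
Let $u=(h-1)w+t^*$. Since $U^1\le N^0$ and $N^h\le U^h$, summation gives
\begin{multline}
N^h(s+u)\le N^0(s)+(h-1)(\ell-\psi)\\
+\frac1k\sum_{j=1}^h\hat\Pi^j(t^{j-1},t^j)+\sum_{j<h}\xi^j(s^j+t^j).
\label{eq:path}
\end{multline}
This holds for all paths at once, so the path may depend on the clocks.

\paragraph*{Choice of the path}
Take a path that minimizes the first sum in~\eqref{eq:path}. The minimum is distributed as $\Gamma_h(t^*)$. Round $t^1,\dots,t^{h-1}$ down to multiples of $k$, and call a path of this form a grid path. Moving the $j$th point from $t$ down to $t^j$ changes the first sum by $\hat\Pi^{j+1}(t^j,t)-\hat\Pi^j(t^j,t)$. After division by $k$, rounding thus costs at most $\sum_{j<h}(\zeta^j(t^j)+\zeta^{j+1}(t^j))$, where
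\begin{equation*}
\zeta^j(t)=\sup_{0\le v\le k}\bigl|\hat\Pi^j(t,t+v)/k-v\bigr| .
\end{equation*}

It remains to bound the three sums
\begin{equation*}
\sum_{j<h}\xi^j(s^j+t^j),\qquad\sum_{j<h}\zeta^j(t^j),\qquad\sum_{j<h}\zeta^{j+1}(t^j).
\end{equation*}
For a deterministic grid path, each of these sums $\Sigma$ satisfies $\E[e^{\Sigma/76}]\le C^h$. For the first sum, this follows from Lem.~\ref{lem:handover} by successive conditioning, because $\xi^j(s^j+t^j)$ is determined at time $s^{j+1}+t^j\le s^{j+1}+t^{j+1}$. The other two sums have independent terms, and~\eqref{eq:doob} applies. With $I=\lfloor t^*/k\rfloor$, the number of grid paths is at most $\binom{I+h}{h}\le(e(1+I/h))^h$. By Jensen's inequality, the maximum over all grid paths satisfies
\begin{equation*}
\E[\max\Sigma]\le76\ln\sum_{\text{paths}}\E[e^{\Sigma/76}]\le Ch\ln(2+I/h).
\end{equation*}
We conclude that $\E[N^h(s+u)]\le N^0(s)+c$ for all $s\ge0$, where
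\begin{equation*}
c=(h-1)(\ell-\psi)+\frac{\E[\Gamma_h(t^*)]}{k}+Ch\ln\Bigl(2+\frac{t^*}{kh}\Bigr).
\end{equation*}

\paragraph*{Sojourn times}
We finish with the area argument behind Little's law. Before time $A(n)$, all jobs in the network have an index below $n$. For large $n$, therefore,
\begin{align*}
\sum_{i=1}^n\E[T(i)]&\ge\int_u^{A(n)}\bigl(N^0(t)-\E[N^h(t)]\bigr)\,\mathrm{d}t\\
&\ge\int_u^{A(n)}\bigl(N^0(t)-N^0(t-u)\bigr)\,\mathrm{d}t-cA(n).
\end{align*}
Every job that arrives in $[u,A(n)-u]$ contributes $u$ to the last integral, and there are $n-o(n)$ such jobs. Hence, $\bar T\ge u-c/\lambda$. Inserting $u$ and $c$, and using $\psi/\lambda\ge\psi$, $\ell(1/\lambda-1)\le2$, and $\lambda\ge1/2$, completes the proof.
\end{proof}

\end{document}
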